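\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cO}{\mathcal{O}}

\title{Undecidability of Decision-Relevant Observability in Control and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent that acts on incomplete data would like to read from a causal diagram which observations it can do without. Complete graphical criteria are known for a single decision and, for observations of the environment, under sufficient recall. Extending them to agents with limited memory has been an open problem. We prove that two versions of this problem have no algorithmic solution. First, it is undecidable whether one pattern of observations is at least as valuable as another in every finite model of a given diagram. Second, if the diagram records which decisions share an action set, it is undecidable whether a single observation can be ignored. Both results hold with a finite horizon, one reward and three independent chance variables. Every sound and checkable criterion for either property is therefore incomplete, and the size of the smallest counterexample has no computable bound. The proofs encode Hilbert's tenth problem in the sizes of the action sets. A small instance of the same mechanism shows that the criterion of Lee and Bareinboim is incomplete, which answers a question of Carey, Lee and Evans.
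\end{abstract}

\section{Introduction}

Most guarantees in reinforcement learning are proved for an agent that sees the whole state. Deployed systems see part of it, and remember only part of what they saw. Consider a patient who passes from a triage nurse to a ward physician and then to a specialist. Each of them reads some fields of the record and writes a short entry. A hospital that redesigns the record has two questions to answer. Can a given field be hidden from a given clinician without harm? Is the new allocation of fields to clinicians at least as good as the old one? The hospital may not know the distribution of patients or the effects of treatment, but it often knows which variables can influence which. It would like an answer that is valid in every model with that structure.

Bleile, Phung and Tran \cite{bleile} introduced \emph{relative ignorability} to express the idea that missing information is harmless when it does not change the best decision. They gave sufficient conditions within a given model, proposed the concept as a graphical-causal criterion, and asked for algorithms that detect it. The goal behind such conditions is an exact test, which takes the causal structure and reports whether the missing information can ever lower the optimal reward. We show that, in general, there is no such test.

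Our results concern finite diagrams in which each decision observes a prescribed set of earlier variables, possibly including earlier actions. Theorem~\ref{thm:single} shows that it is undecidable whether one observation can be dropped, when the decisions are taken in turn by eleven controllers, each with a finite action set of unspecified size. Theorem~\ref{thm:compare} shows that it is undecidable whether one observation pattern is always at least as good as another. The second theorem needs no shared action sets, so it holds for ordinary influence diagrams.

The source of the difficulty is that an action can serve as a message. An observation may be dispensable for one reason when some action set is small, and for a different reason when it is large. Whether the two reasons cover all cases is a question about integers, and we show that it can express any Diophantine equation.

\section{Background}

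Blackwell \cite{blackwell} compared two sources of information by asking whether one is at least as valuable as the other in every decision problem. In an influence diagram, the corresponding question ranges over all mechanisms compatible with a graph. An observation that has positive value in some compatible model is called \emph{material}.

Sound tests based on $d$-separation were given by Fagiuoli and Zaffalon \cite{fagiuoli}, Shachter \cite{shachter}, and Lauritzen and Nilsson \cite{lauritzen}. For a single decision, $d$-separation is complete \cite{everitt,lee}. Van Merwijk, Carey and Everitt \cite{merwijk} proved completeness for observations of chance variables in \emph{soluble} diagrams, in which the relevant past is remembered.

For insoluble diagrams, Lee and Bareinboim \cite{lee} gave a stronger sufficient condition for removing observations, and sufficient conditions for one observation pattern to dominate another. Carey, Lee and Evans \cite{carey} proved a partial converse to the first of these, and asked whether the criterion is complete. A recent survey \cite{bareinboim} lists a complete characterization of minimality, and of the partial order among such policy spaces, as open. Theorem~\ref{thm:compare} shows that this order has no computable characterization.

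Earlier negative results concern different questions. Planning in a fully specified partially observable process is undecidable over an infinite horizon \cite{madani}, whereas our horizon is finite. Berker et al.\ \cite{berker} obtain NP-completeness and $\Sigma_2^p$-completeness results for the worst-case value of information in extensive-form problems, where the action sets are given. Closest in spirit is the undecidability of network coding and of conditional independence implication, due to Li \cite{li} and to K\"uhne and Yashfe \cite{kuhne}. In network coding the task is part of the input. Here the reward is arbitrary, so a reduction must control every task that the diagram permits. We do not use these results.

We do use three classical ideas: Diophantine representations \cite{matiyasevich,jones}, Orlitsky's two-message protocol based on perfect hashing \cite{orlitsky,fredman}, and protocols in which each participant sees all inputs but one \cite{chandra}.

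\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. A \emph{diagram} consists of the following data.
\begin{itemize}
\item There is a finite sequence of variables in temporal order. Each is either a \emph{chance variable} or a \emph{decision}.
\item Each chance variable has a set of earlier variables as its parents. It is a \emph{root} if this set is empty.
\item Some of the variables are designated as \emph{reward parents}.
\item Each decision belongs to a \emph{controller}. The diagram is \emph{standard} if different decisions belong to different controllers.
\end{itemize}
A controller only determines an action set. It carries no memory, and its decisions may use different rules. Standard diagrams are the setting of \cite{lauritzen,carey}. For a given diagram we use the following notions.
\begin{itemize}
\item A \emph{model} $M$ gives each chance variable a nonempty finite range and a conditional distribution given its parents. It gives each controller a nonempty finite action set, and it specifies a real reward as a function of the reward parents. We write $|D|$ for the size of the action set of a decision $D$.
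\item An \emph{observation pattern} $\cO$ assigns to each decision $D$ a set $\cO(D)$ of earlier variables.
\item An \emph{$\cO$-policy} chooses each decision $D$ as a function of the values of $\cO(D)$.
\item The \emph{value} $V(M,\cO)$ is the largest expected reward of an $\cO$-policy. A randomized policy is a mixture of deterministic ones, so randomization does not change the value.
\end{itemize}

\noindent{\bf Example:} Suppose that all chance variables are roots, as they will be in our constructions. Let the state at time $j$ consist of the roots and the log of the earlier actions. This is a Markov decision process whose transition appends the current action to the log. An observation pattern specifies the coordinates of the state that are visible at each time, as in the missing data model of \cite{bleile}. Policies are memoryless and may depend on time.

\begin{definition}[Dominance]
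The pattern $\cO'$ \emph{dominates} $\cO$ if $V(M,\cO')\ge V(M,\cO)$ for every model $M$.
\end{definition}

\begin{definition}[Ignorable observation]
Let $W\in\cO(D)$. The observation of $W$ by $D$ is \emph{ignorable} if the pattern obtained by deleting $W$ from $\cO(D)$ dominates $\cO$.
\end{definition}

These definitions say that no optimal reward is lost in any model. They differ from the formal condition in \cite{bleile}, which is an equality of conditional expectations in one model.

\begin{lemma}\label{lem:re}
The set of triples consisting of a diagram and two patterns $\cO,\cO'$ such that $\cO'$ does not dominate $\cO$ is recursively enumerable.
\end{lemma}

\begin{proof}
For fixed ranges and action sets, each value is a maximum of finitely many polynomials in the conditional probabilities and the rewards. If $V(M,\cO')<V(M,\cO)$ for some $M$, then by continuity this holds for some $M$ with rational entries. Such models can be enumerated, and their values can be computed exactly.
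\end{proof}

Thus dominance and ignorability belong to $\Pi^0_1$, the class of complements of recursively enumerable sets.

We use two conventions in the proofs. When a reference policy is fixed, $D^\ast$ denotes the value of the decision $D$ under that policy, regarded as a function of the roots. Also, several decisions that all observe some variables can jointly output any function of these variables whose number of values is at most the product of the sizes of their action sets. We then say that they \emph{encode} that function.

\section{Main Results}

\subsection{Polynomial Inequalities and Hashing}

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich} in Matiyasevich's nine-variable form, proved in \cite{jones}. It states that for every recursively enumerable set $E$ of positive integers there is an integer polynomial $f$ such that $e\in E$ if and only if $f(e,c_1,\dots,c_9)=0$ has a solution in positive integers.

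Below, a monomial has coefficient one, the constant $1$ counts as a monomial, and a sum of monomials may have repeated terms. A \emph{pair} $(P,Q)$ consists of two nonempty sums of monomials in $c=(c_1,\dots,c_m)$. It is \emph{feasible} if $P(c)>Q(c)$ for some vector $c$ of positive integers.

\begin{lemma}\label{lem:poly}
Every recursively enumerable set many-one reduces to feasibility for each of the following classes of pairs:
\begin{enumerate}[label=(\alph*)]
\item pairs in nine variables;
\item pairs in which every term of $P$ is square-free and every term of $Q$ is a product of two square-free monomials.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $e$, and regard $f$ as a polynomial in $c_1,\dots,c_9$. For (a), write $1-f^2=P-Q$, adding $1$ to both sums to make them nonempty. Then $P(c)>Q(c)$ exactly when $f(c)=0$.

For (b), write the equation $f=0$ as an equality of two nonempty sums of monomials, and introduce a variable for each subexpression. This gives a system of equations of the forms
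\[
u=1,\qquad u=v,\qquad u=v+w,\qquad u=vw,
\]
which is solvable in positive integers exactly when $f=0$ is. By introducing copies of variables, we may assume that no variable occurs twice in one equation. Write the equations as $\lambda_k=\lambda_k'$, and put
\[
P=1+2\sum_k\lambda_k\lambda_k',\qquad Q=\sum_k\big(\lambda_k^2+\lambda_k'^{\,2}\big).
\]
The two sides of an equation have no common variable, so these sums have the required form. Finally, $P-Q=1-\sum_k(\lambda_k-\lambda'_k)^2$ is positive exactly at the solutions of the system.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $b,q,x$ be positive integers with $q\ge b^4$, and let $\mathcal{U}$ be a set with at most $q^{16x}$ elements. There is a family of $b^4x$ maps $\mathcal{U}\to[q]$ such that, for every subset of $\mathcal{U}$ with at most $b$ elements, some map in the family is injective on that subset.
\end{lemma}

\begin{proof}
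The case $b=1$ is trivial. For $b=2$, embed $\mathcal{U}$ in $[q]^{16x}$ and take the $16x$ coordinate maps.

For $b\ge3$, choose the maps independently and uniformly. One map fails to be injective on a given subset with probability at most $\binom b2/q$. This is at most $q^{-3/4}$ for $b=3$, and at most $q^{-1/2}$ for $b\ge4$. There are at most $q^{16bx}$ nonempty subsets to consider. The probability that all maps fail on some subset is therefore at most $q^{(48-243/4)x}<1$ for $b=3$, and at most $q^{(16b-b^4/2)x}<1$ for $b\ge4$.
\end{proof}

We use Lemma~\ref{lem:hash} as in \cite{orlitsky}. A receiver knows that an element of $\mathcal{U}$ lies in a list of at most $b$ candidates. A sender knows the element but not the list. A first message names a map that is injective on the list, and the sender replies with the image of the element. The exponent in the lemma is chosen so that the bound holds for every $b$ and is exact for $b=2$. Indeed, if $|\mathcal{U}|>q^{16x}$, then for any $16x$ maps there are two elements on which all of them agree.

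\subsection{Ignorability of a Single Observation}

Let $(P,Q)$ be a pair in nine variables, and write
\[
16P=\nu_1+\dots+\nu_p,\qquad Q=\mu_1+\dots+\mu_s
\]
as sums of monomials. We use eleven controllers. In any model, the sizes of their action sets are denoted by $c_1,\dots,c_9$, $b$ and $a$.

For a monomial $\mu=c_{l_1}\cdots c_{l_d}$, a \emph{$\mu$-block} is a group of $d$ decisions, taken by the controllers $l_1,\dots,l_d$. It has $\mu(c)$ joint actions, and it is empty if $\mu=1$. A \emph{word} is a group of four decisions of the controller with $b$ actions. It has $q=b^4$ joint actions.

The diagram has three roots $I,L,Z$, followed by the decisions in Table~\ref{tab:single} in the order of the rows. All groups in the table are disjoint, and each member of a group has the listed observations. In addition, the first decision of $W_1$ observes $L$. We call this the \emph{disputed observation}. The reward parents are the three roots, $X$, and the decisions in $F_1,\dots,F_p$.

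\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Name & Composition & Joint actions & Observations\\
\hline
$T$ & one decision & $b$ & $I$\\
$X$ & one decision & $a$ & $L,\ T$\\
$J_j$, $j\in[s]$ & a word and a $\mu_j$-block & $b^4\mu_j(c)$ & $L$\\
$W_j$, $j\in[s]$ & a word & $q$ & $X,\ J_j$\\
$R$ & one decision & $b$ & $L,\ W_1,\dots,W_s$\\
$K$ & one decision & $a$ & $I,\ L$\\
$N_i$, $i\in[p]$ & a $\nu_i$-block & $\nu_i(c)$ & $Z$\\
$F_i$, $i\in[p]$ & a word & $q$ & $R,\ K,\ N_i$\\
\hline
\end{tabular}
\caption{The pattern for Theorem~\ref{thm:single}, without the disputed observation.}
\label{tab:single}
\end{table}

\begin{lemma}\label{lem:single}
The disputed observation is ignorable if and only if $(P,Q)$ is infeasible.
\end{lemma}

\begin{proof}
Suppose first that $(P,Q)$ is infeasible. Fix a model and a reference policy that may use the disputed observation. We construct a policy without this observation that gives the same values to all reward parents, for all values of the roots. Since $P(c)\le Q(c)$, at least one of the following cases holds.

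\emph{Case 1: $a\le q^{16Q(c)}$.} Embed the action set of $X$ in $\prod_{j}[q^{16\mu_j(c)}]$. For a fixed value of $L$, the function $X^\ast$ takes at most $b$ values, because $X$ observes only $L$ and $T$. The same is true of each of its $s$ coordinates.

Apply Lemma~\ref{lem:hash} to the $j$th factor, with $x=\mu_j(c)$. Let $J_j$ name a map that is injective on the candidates for the $j$th coordinate, and let $W_j$ output the image of that coordinate under this map. The decision $R$ observes $L$, so it knows the candidates and the chosen maps. It therefore recovers $X^\ast$. All $J_j^\ast$ and $W_j^\ast$, and hence $R^\ast$, are functions of $(L,X^\ast)$. Let $R$ output $R^\ast$, and let the remaining decisions keep their reference rules.

\emph{Case 2: $a\ge q^{16P(c)}$.} Both $R^\ast$ and $K^\ast$ are functions of $(I,L)$. Substituting them in the reference rule of $F_i$ gives a \emph{table}, that is, a map from the joint actions of $N_i$ to those of $F_i$. The number of possible $p$-tuples of tables is
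\[
\prod_i q^{\nu_i(c)}=q^{16P(c)}\le a.
\]
Let $K$ encode the tuple of tables, and let $F_i$ evaluate the $i$th table at $N_i$. The decisions $T$, $X$ and $N_i$ keep their reference rules, while $J_j$, $W_j$ and $R$ take constant actions.

In both cases the disputed observation is unused, $X=X^\ast$, and $F_i=F_i^\ast$ for all $i$. The observation is therefore ignorable.

\medskip
Conversely, suppose that $P(c)\ge Q(c)+1$. We construct a model with these sizes $c_1,\dots,c_9$, and with
\[
b=2,\qquad q=16,\qquad a=16^{16Q(c)}+1 .
\]
The roots are independent and uniform on the following ranges. The root $I=(\sigma,u)$ ranges over $\{0,1\}\times[a]$. The root $L=(x^0,x^1)$ ranges over ordered pairs of distinct elements of $[a]$. The root $Z=(z_1,\dots,z_p)$ ranges over the joint actions of $N_1,\dots,N_p$. Since $2a\le16^{16P(c)}$, we can fix an injection
\[
I\mapsto(\tau_1^I,\dots,\tau_p^I)
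\]
into the set of $p$-tuples of tables. The reward is $1$ if $X=x^\sigma$ and $F_i=\tau_i^I(z_i)$ for all $i$. Otherwise it is $0$.

With the disputed observation the value is $1$. Take $T=\sigma$ and $X=x^T$. The first decision of $W_1$ recovers $\sigma$ from $(L,X)$, and $R$ copies it. Take $K=u$ and $N_i=z_i$. Each $F_i$ then knows $I$ and $z_i$.

Suppose that a policy without the disputed observation also has expected reward $1$. It then receives reward $1$ for all values of the roots. Each $x\in[a]$ determines, for every $j$, the map from $J_j$ to $W_j$ that the policy uses when $X=x$. There are only
\[
\prod_j16^{16\mu_j(c)}=a-1
\]
tuples of such maps. Choose distinct $x^0,x^1$ with the same tuple, and fix $L=(x^0,x^1)$. The $J_j$ are now fixed and $X\in\{x^0,x^1\}$, so the $W_j$ and $R$ do not depend on $I$.

There are $2a$ values of $I$ and only $a$ actions of $K$, so two different values $I,I'$ give the same $K$. For every $Z$ they then give the same $F_1,\dots,F_p$. Hence $\tau_i^I=\tau_i^{I'}$ for all $i$, which contradicts injectivity. There are finitely many policies, so the value without the disputed observation is less than $1$.
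\end{proof}

\begin{theorem}[Undecidability of ignorability]\label{thm:single}
No algorithm decides, given a diagram, a pattern and one of its observations, whether that observation is ignorable. The problem is $\Pi^0_1$-complete. This remains true with at most eleven controllers and three chance variables, all of them roots, when the variable observed is a root.
\end{theorem}

\begin{proof}
The diagram and the pattern are computable from $(P,Q)$. Apply Lemmas~\ref{lem:re}, \ref{lem:poly}(a) and \ref{lem:single}.
\end{proof}

\subsection{Dominance in Standard Diagrams}

The preceding proof uses each integer at several places in the diagram. In a standard diagram the sizes of the action sets are unrelated, so this is no longer available. We give each decision one role under $\cO$ and another under $\cO'$. Under $\cO$ its size limits what a policy can compute. Under $\cO'$ its size measures what it can transmit. Two successive hashing steps produce the repeated factors in $Q$, and a final chain of decisions compares the bases of the exponentials.

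Let $(P,Q)$ be as in Lemma~\ref{lem:poly}(b), and write
\[
256P=\sum_{i=1}^p\nu_i,\qquad Q=\sum_{j=1}^s\mu_{j,1}\mu_{j,2},
\]
where all $\nu_i$ and $\mu_{j,t}$ are square-free monomials in $c_1,\dots,c_m$. The diagram is standard. It has three roots $I,L,S$, followed in order by
\begin{itemize}
\item $C_1,\dots,C_m,\ T_1,\dots,T_8,\ X_0,\ F_1,\dots,F_p$;
\item $X_{j,2},\ K_{j,2},\ X_{j,1},\ K_{j,1}$, for $j=1,\dots,s$ in turn;
\item $K_{1,0},\dots,K_{s,0},\ R_0,\dots,R_{p+1}$.
\end{itemize}
We call $X_0$ and the $X_{j,t}$ the \emph{displays}. The reward parents are the roots, the displays and $R_{p+1}$. For a square-free monomial $\mu$, let $C_\mu$ be the group of those $C_l$ for which $c_l$ divides $\mu$. Table~\ref{tab:compare} defines two patterns. Both respect the temporal order above.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Decision & Observations under $\cO$ & Observations under $\cO'$\\
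\hline
$C_l$ & $L$ & $L$\\
$T_1$ & $I$ & $L$\\
$T_l$, $2\le l\le4$ & $T_{l-1}$ & $L$\\
$T_l$, $5\le l\le8$ & $T_{l-1}$ & $S$\\
$X_0$ & $L,\ T_8$ & $I,\ L$\\
$F_i$ & $X_0,\ C_{\nu_i}$ & $S$\\
$X_{1,2}$ & $L,\ F_1,\dots,F_p$ & $I,\ L$\\
$X_{j,2}$, $j>1$ & $L,\ K_{j-1,1}$ & $I,\ L$\\
$K_{j,2}$ & $X_{j,2}$ & $X_0$\\
$X_{j,1}$ & $L,\ K_{j,2}$ & $I,\ L$\\
$K_{j,1}$ & $X_{j,1}$ & $X_{j,2},\ T_1,\dots,T_4,\ C_{\mu_{j,2}}$\\
$K_{1,0}$ & $S$ & $X_{1,1},\ T_1,\dots,T_4,\ C_{\mu_{1,1}}$\\
$K_{j,0}$, $j>1$ & $K_{j-1,0}$ & $X_{j,1},\ T_1,\dots,T_4,\ C_{\mu_{j,1}}$\\
$R_0$ & $L,\ K_{s,1},\ K_{s,0}$ & $L,\ S$, all $K_{j,t}$ with $t=0,1,2$\\
$R_i$, $i\in[p]$ & $R_{i-1}$ & $I,\ L,\ R_{i-1},\ F_i$\\
$R_{p+1}$ & $R_p$ & $I,\ L,\ R_p,\ T_5,\dots,T_8$\\
\hline
\end{tabular}
\caption{The two patterns for Theorem~\ref{thm:compare}.}
\label{tab:compare}
\end{table}

\begin{lemma}\label{lem:simulate}
If $(P,Q)$ is infeasible, then $\cO'$ dominates $\cO$.
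\end{lemma}

\begin{proof}
Fix a model and a reference $\cO$-policy, and put
\[
c_l=|C_l|,\qquad b=\min_{l\in[8]}|T_l|,\qquad \beta=\min_{j\in[s]}|K_{j,0}|.
\]
The group $C_\mu$ has $\mu(c)$ joint actions. The middle column of Table~\ref{tab:compare} gives the following facts.
\begin{enumerate}[label=(\roman*)]
\item The reference value of every display is a function of $(I,L)$.
\item For $t\in\{1,2\}$, the value $K^\ast_{j,t}$ is a function of $X^\ast_{j,t}$. It is also a function of $(L,T_8^\ast)$, so it takes at most $b$ values for fixed $L$.
\item The value $K_{s,0}^\ast$ is a function of $S$ with at most $\beta$ values. The function $R^\ast_{p+1}$ has at most $\min_i|R_i|$ values.
\item The value $R^\ast_{p+1}$ is a function of $(I,L,K^\ast_{s,0})$. It is also a function of $(L,S,F_1^\ast,\dots,F_p^\ast)$, and of $(L,S,K^\ast_{j,t})$ for each $j\in[s]$ and $t\in\{1,2\}$.
\end{enumerate}

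We construct an $\cO'$-policy that reproduces all reward parents. By (i), every display can output its reference value, and we let it do so. It then suffices that one of the decisions $R_i$ can compute $R_{p+1}^\ast$. By (iii), that decision can encode the value, its successors can pass it on, and $R_{p+1}$ can output it. Decisions that are given no role below take constant actions.

\emph{Case 1: $|F_i|\ge\beta$ for some $i$, or $b^4\ge\beta$.} In the first event, let $F_i$ encode $K^\ast_{s,0}$. In the second, let $T_5,\dots,T_8$ encode it. Then $R_i$, respectively $R_{p+1}$, knows $(I,L,K^\ast_{s,0})$, which suffices by (iv).

\emph{Case 2: Case 1 fails, and for some $j\in[s]$ and $t\in\{1,2\}$,}
\begin{equation}\label{eq:small}
|K_{j,t}|\le|K_{j,t-1}|^{16\mu_{j,t}(c)}.
\end{equation}
For this $j$, take the least such $t$, and put $q=|K_{j,t-1}|$. If $t=1$, then $q\ge\beta$ by definition. If $t=2$, then $q>|K_{j,0}|\ge\beta$, because \eqref{eq:small} fails for $t=1$. In either event $q>b^4$.

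Apply Lemma~\ref{lem:hash} to the action set of $K_{j,t}$, with $x=\mu_{j,t}(c)$. The decisions $T_1,\dots,T_4,C_{\mu_{j,t}}$ observe $L$ and have at least $b^4x$ joint actions. By (ii), they can name a map that is injective on the possible values of $K^\ast_{j,t}$ given $L$. The decision $K_{j,t-1}$ observes this name and $X^\ast_{j,t}$, and it outputs the image of $K^\ast_{j,t}$. The decision $R_0$ knows the candidates and the map from $L$, so it recovers $K^\ast_{j,t}$. It also observes $S$, and this suffices by (iv).

\emph{Case 3: both cases above fail.} Then $|F_i|<\beta$ for all $i$, and $|K_{j,2}|\ge\beta^{256\mu_{j,1}(c)\mu_{j,2}(c)}$ for all $j$. By infeasibility,
\[
\prod_j|K_{j,2}|\ \ge\ \beta^{256Q(c)}\ \ge\ \beta^{256P(c)}\ \ge\ \prod_i|F_i|^{\nu_i(c)}.
\]
Substituting $X_0^\ast$ in the reference rule of $F_i$ gives a table from the joint actions of $C_{\nu_i}$ to the actions of $F_i$. The last product counts the $p$-tuples of such tables. Hence $K_{1,2},\dots,K_{s,2}$, which all observe $X_0$, can encode the tuple. The decision $R_0$ computes every $C_l^\ast$ from $L$, evaluates the tables, and obtains $F_1^\ast,\dots,F_p^\ast$. This suffices by (iv).
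\end{proof}

\begin{lemma}\label{lem:separate}
If $(P,Q)$ is feasible, there is a model $M$ with rewards in $\{0,1\}$ such that $V(M,\cO)=1$ and $V(M,\cO')<1$.
\end{lemma}

\begin{proof}
Choose $c$ with $P(c)>Q(c)$. For a positive integer $n$, put $\beta=4np+65$ and
\begin{gather*}
|C_l|=c_l,\qquad |T_l|=|R_i|=2,\qquad |F_i|=n,\qquad |K_{j,0}|=\beta,\\
|X_{j,t}|=|K_{j,t}|=|K_{j,t-1}|^{16\mu_{j,t}(c)}+1\qquad(t=1,2).
\end{gather*}
The actions of $X_0$ are the $p$-tuples of tables, where the $i$th table maps the joint actions of $C_{\nu_i}$ to $[n]$. Thus $|X_0|=n^{256P(c)}$. The product $\prod_j|K_{j,2}|$ is a polynomial in $n$ of degree $256Q(c)$. We can therefore fix $n$ so large that
\begin{equation}\label{eq:large}
\prod_j|K_{j,2}|<|X_0|.
\end{equation}

The roots are independent and uniform, with $I\in\{0,1\}$ and $S\in[\beta]$. A value of $L$ consists of an ordered pair $(x^0,x^1)$ of distinct actions for each display, together with a function $g:\{0,1\}\times[\beta]\to\{0,1\}$. The reward is $1$ if every display outputs the element $x^I$ of its own pair and $R_{p+1}=g(I,S)$. Otherwise it is $0$.

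\emph{The value under $\cO$.} The decisions $T_l$ pass on $I$, and $X_0$ outputs $x^I$. The two tuples listed for $X_0$ differ at some entry of some table, say the $i$th. Fix such an entry as a function of $L$, and let $C_{\nu_i}$ point to it. Each $F_k$ evaluates the $k$th table of $X_0$ at $C_{\nu_k}$. The display $X_{1,2}$ then recovers $I$ from $L$ and $F_i$, and outputs its own $x^I$.

For $t=1,2$, let $K_{j,t}$ copy $X_{j,t}$. Each later display recovers $I$ from $L$ and the preceding copy, and so does $R_0$. The decisions $K_{j,0}$ pass on $S$. Finally, $R_0$ outputs $g(I,S)$ and its successors copy it. The reward is always $1$.

\emph{The value under $\cO'$.} Suppose that an $\cO'$-policy has expected reward $1$, so that it succeeds for all values of the roots. We choose a pair for each display as follows.

By \eqref{eq:large}, two distinct actions of $X_0$ give the same values of $K_{1,2},\dots,K_{s,2}$. Take these as the pair for $X_0$. Each action of $X_{j,t}$ determines a map from the $16\mu_{j,t}(c)$ joint actions of $T_1,\dots,T_4,C_{\mu_{j,t}}$ to the actions of $K_{j,t-1}$. There are $|X_{j,t}|-1$ such maps, so two distinct actions determine the same map. Take these as the pair for $X_{j,t}$. None of the decisions $K_{j,t}$ observes $L$, so these choices do not depend on $g$.

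Keep these pairs fixed, and let $g$ be arbitrary. This determines $L$, and hence $T_1,\dots,T_4$ and all $C_l$. Every display outputs a member of its pair. By the choice of the pairs, no $K_{j,t}$ depends on $I$. Thus, for each $g$, the output of $R_0$ is one of the $2^\beta$ Boolean functions of $S$.

For each $g$, the rule of $R_i$, $i\in[p]$, is one of the $2^{4n}$ Boolean functions of $(I,R_{i-1},F_i)$. The rule of $R_{p+1}$ is one of the $2^{64}$ Boolean functions of $(I,R_p,T_5,\dots,T_8)$. The decisions $F_i$ and $T_5,\dots,T_8$ are functions of $S$ that do not depend on $g$. As $g$ varies, the map $(I,S)\mapsto R_{p+1}$ therefore ranges over at most
\[
2^{\beta+4np+64}=2^{2\beta-1}
\]
functions. But this map must equal $g$, and there are $2^{2\beta}$ choices of $g$. This is a contradiction.
\end{proof}

\begin{theorem}[Undecidability of dominance]\label{thm:compare}
No algorithm decides, given a standard diagram and two observation patterns, whether the second dominates the first. The problem is $\Pi^0_1$-complete, even with three chance variables, all of them roots.
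\end{theorem}

\begin{proof}
The diagram and both patterns are computable from $(P,Q)$. By Lemmas~\ref{lem:simulate} and \ref{lem:separate}, the pattern $\cO'$ dominates $\cO$ exactly when $(P,Q)$ is infeasible. Apply Lemmas~\ref{lem:re} and \ref{lem:poly}(b).
\end{proof}

\subsection{Consequences for Graphical Criteria}

Call a criterion \emph{checkable} if the instances that it certifies form a recursively enumerable set. This includes every criterion that searches for paths, separating sets or finite sequences of graph transformations, with no limit on the length of the search. Call an instance \emph{positive} if ignorability, respectively dominance, holds.

\begin{corollary}
The following statements hold for the problem of Theorem~\ref{thm:single} and for that of Theorem~\ref{thm:compare}.
\begin{enumerate}[label=(\alph*)]
\item Every sound checkable criterion misses infinitely many positive instances.
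\item No computable function of the instance bounds the sizes of the ranges and action sets needed for a counterexample.
\item If ZFC is consistent, some positive instance cannot be proved positive in ZFC.
\end{enumerate}
\end{corollary}

\begin{proof}
If (a) failed, the positive instances would be recursively enumerable. By Lemma~\ref{lem:re}, the problem would then be decidable.

For fixed ranges and action sets, the existence of a counterexample is a first-order statement about the real field, and is decidable by Tarski's theorem \cite{tarski}. A computable bound would thus give a decision procedure. This proves (b).

Every negative instance has a rational counterexample, which can be verified in ZFC. If ZFC is consistent, provability in ZFC is therefore a sound checkable criterion, and (c) follows from (a).
\end{proof}

\subsection{Examples}

\paragraph{Example 1: A Clinical Handover.}
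Let the roots be a patient's condition $S$ and insurance status $W$. A nurse observes $(S,W)$ and writes a note $D_1$. A physician observes $(D_1,W)$ and writes a referral $D_2$. A specialist observes $(D_2,W)$ and chooses the treatment $D_3$. The reward is an arbitrary function of $(S,W,D_3)$, and the diagram is standard.

The physician's observation of $W$ is ignorable. If $|D_1|\ge|D_2|$, the nurse encodes $D_2^\ast$ and the physician outputs it. If $|D_1|\le|D_2|$, the physician encodes $D_1^\ast$, and the specialist computes $D_2^\ast$ from it and $W$. In both cases the specialist can output $D_3^\ast$.

The criterion of Lee and Bareinboim \cite[Theorem 2]{lee} does not detect this. Its first condition, restated in \cite[Definition 7]{carey}, attaches a new parent $\pi$ to $D_2$. To remove the observation, it requires $\pi$ to be $d$-separated from the reward node $Y$ by a set that contains $D_2$ and does not contain $W$. The path $\pi\to D_2\leftarrow W\to Y$ is open given every such set. The criterion is therefore incomplete, which answers the question raised in \cite{carey}.

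\paragraph{Example 2: Relays in a Distributed System.}
Two servers $A$ and $B$ observe a root $S$. A relay $D$ observes $(A,B)$, and a relay $C$ observes $(A,D)$. A client $G$ observes $(C,D)$, and the reward depends on $(S,G)$. We ask whether $C$ needs to observe $D$.

Under any policy, $G$ takes at most $r=\min\{|A||B|,|A||D|,|C||D|\}$ values. Suppose that all action sets consist of bit strings. Let $C$ copy as many bits of $A$ as it can, and let $D$ copy as many of the remaining bits of $(A,B)$ as it can. This conveys $r$ different messages, so the servers can encode $G^\ast$ and the observation is not needed.

Now take $|A|=|D|=3$ and $|B|=|C|=2$, and ask the client to identify a uniform $S$ with six values. With the observation, $(A,B)$ encodes $S$, the relay $D$ outputs $A+B\bmod3$, and $C$ recovers and outputs $B$. Without it, some value of $C$ comes from at most one value of $A$, so $(C,D)$ takes at most $2+3=5$ values. The observation is thus needed, although it never matters when all sizes are powers of two.

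\section{Discussion}

The completeness theorems for one decision and for soluble diagrams reduce the value of an observation to conditional independence. With limited memory, an agent can also move a computation from one time to another, and whether it can do so depends on the sizes of its messages. Our reductions show that this effect alone makes the general problem undecidable. They need no confounding, no noisy transitions and no infinite horizon. In the positive instances the new policy reproduces the reward for every value of the roots, so both hardness results also hold if the roots may be dependent.

The results limit what the automatic detection of ignorable information can achieve from structure alone. A method that always terminates and is always correct must restrict the diagrams, use more information about the model, or sometimes return no answer. The same applies to the design of records and sensors. Give cost zero to the observations in $\cO'$ and cost one to all others. A pattern of cost zero that dominates $\cO$ exists exactly when $\cO'$ dominates $\cO$. The cheapest lossless replacement for a given pattern is therefore not computable.

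We have not settled the decidability of ignorability for a single observation in a \emph{standard} diagram. Example~1 shows that the known criterion is incomplete there, but neither reduction applies. The first uses shared action sets, and the second uses two patterns of which neither contains the other. Theorem~\ref{thm:compare} also concerns pairwise comparison, and does not exclude a characterization of the undominated patterns within a particular family. Finally, our counterexamples use very large action sets, and their loss in expected reward can be very small. We do not know whether undecidability persists when rewards lie in $[0,1]$ and a fixed positive loss is tolerated.

\section{Conclusion}

For agents with limited memory, no algorithm can determine from a causal diagram whether one observation pattern is always at least as good as another. When decisions may share action sets, the same is true of the question whether one observation can be ignored. Sound criteria for these properties can be strengthened indefinitely, but no checkable criterion is complete.

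\end{document}
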